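\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf A Short Consistency Proof for a Generative Test of
Conditional Distribution Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

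\begin{abstract}
We give a short proof of the consistency theorem of Zheng, Wang, Lan and Lin
for their generative classification accuracy-based conditional distribution
equality test (GCA-CDET). The original argument uses an $L_1$ rate for the
generator, obtained from offset Rademacher complexity, and a minimax rate for
the classifier. Neither is needed. Kullback--Leibler divergence adds over the
synthetic sample, so the slow rate given by a basic uniform law of large
numbers suffices under the same condition on the sample sizes. The same uniform
law gives the power. We also prove that the fitted classifier does not
degenerate under the null hypothesis, so the limiting size is exactly the
nominal level. Two points in the printed formulation are corrected: the wiring
of the generator network and the cut-off of the classifier.
\end{abstract}

\noindent{\it Keywords:} Classifier Two-sample Tests; Conditional
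Distributions; Mixture Density Networks; Pinsker's Inequality.

\section{Introduction}

Let $\DD_k=\{(Y_{k,i},X_{k,i})\}_{i=1}^{n_k}$, $k=1,2$, be two independent
i.i.d.\ samples, and let $f_k(y|x)$ be the conditional density of the response
in the $k$th population. We are concerned with testing
\begin{equation}\label{problem}
H_0: f_1=f_2\qquad\text{against}\qquad H_1: f_1\ne f_2
\end{equation}
when the covariate densities $f_{1,X}$ and $f_{2,X}$ may differ. The null
hypothesis is the defining assumption of covariate shift \citep{shimodaira} and
the basis of invariant causal prediction \citep{peters}.

One line of work on (\ref{problem}) reweights the data by estimated density
ratios \citep{hulei,lee}. Another generates synthetic responses.
\citet{zwll}, referred to below as ZWLL, fit a mixture density network (MDN) to
$\DD_1$ and use it to generate responses at covariates from $\DD_2$. They then
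compare synthetic and real pairs by a classification accuracy test
\citep{lopez,kim}. Their main result, Theorem 4.2, says that this procedure has
asymptotic level $\alpha$ and power tending to one. The later generative tests
of \citet{gao} and \citet{jin} use different statistics, and we know of no
other proof of that theorem.

As described in their main text, the proof of ZWLL develops a new empirical
process inequality based on offset Rademacher complexity \citep{liang}. It
deduces an $L_1$ rate for the MDN (their Theorem 4.1) and also derives a
minimax-type rate for the logistic classifier. Our comparison is with this
description. Their supplement was not available to us, and we use nothing from
it.

\subsection{Contributions}

The sample-size condition of ZWLL makes $n_2$ times their $L_1$ rate tend to
zero. A likelihood argument for an $L_1$ error of order $h$ needs an excess risk
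of order $h^2$, which calls for fast-rate techniques. But the whole synthetic
sample is already close to an ideal one when $n_2$ times the Kullback--Leibler
(KL) error is small. So an excess risk of order $h$ is enough, and this is what
ordinary symmetrization gives.

Bounding the error of a test through total variation and Pinsker's inequality
is a known device; the closest use is by \citet{berrett}. Our observation is
that here it removes the need for any fast rate. For the power we need only
consistency of the classifier. This follows from the same symmetrization bound
and the classical plug-in argument \citep{dgl,zhang}.

The normal approximation under $H_0$ also requires that the fitted classifier
is not almost constant. This is implicit in the heuristic of ZWLL that both
error rates are near $1/2$. We do not assume it, but prove what is needed in
Lemma \ref{nondeg}, which is independent of the rest of the argument.

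We keep the density classes, network dimensions and sample-size condition of
ZWLL, and we correct two points. First, the outputs of the MDN are computed by
separate subnetworks; with full connections the theorem is false. Second, the
classifier thresholds the fitted odds, rather than the log-odds, at one. Remarks
\ref{cutoff} and \ref{wiring} give the details. The intermediate $L_1$ rate of
ZWLL is bypassed, and we do not reprove it.

\subsection{Organization and notation}

Section \ref{sec:test} describes the test, Section \ref{sec:theory} states the
results, and Section \ref{sec:disc} is a brief discussion. All proofs are in the
Appendix.

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the fixed
constants in the assumptions, and sample sizes are taken sufficiently large. We
write $\varphi_\sigma$ for the $N(0,\sigma^2I_p)$ density, $v_+=\max(v,0)$, and
$Pu=\int u\,dP$. Pinsker's inequality is $\TV^2\le\KL/2$. ``With high
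probability'' means with probability tending to one.

\section{The classification-based test with MDNs}\label{sec:test}

The data satisfy $Y\in[0,1]^p$ and $X\in[0,1]^d$. Let $\cN(W,D)$ be the class
of real-valued ReLU networks with $D$ hidden layers of $W\ge2$ units and
unrestricted weights. It contains all narrower and all shallower networks, since
$v=v_+-(-v)_+$.

\subsection{Learning the conditional generator}

A map $F=(w_j,\mu_j,\sigma_j)_{j=1}^G$ of $x$, with $(p+2)G$ real coordinates
and with $w_j\ge0$, $\sum_jw_j=1$ and $\sigma_j>0$, defines the conditional
density
\[
g_F(y|x)=\sum_{j=1}^Gw_j(x)\,\varphi_{\sigma_j(x)}(y-\mu_j(x)),
\qquad y\in\mathbb{R}^p .
\]
The estimator is $\hat f=g_{\hat F}$, where $\hat F$ maximizes
$n_1^{-1}\sum_i\log g_F(Y_{1,i}|X_{1,i})$ over a network class $\cF$.

\subsection{The accuracy test}

Let $n_2=4m$, and split $\DD_2$ at random into halves. In one half, called class
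1, replace each response by an independent draw from $\hat f(\cdot|X)$. The
other half is class 0. Split each class into $m$ training points and $m$ test
points. Write $Z_1,\dots,Z_{2m}$ for the training points, with $s_i=1$ in class
1 and $s_i=-1$ in class 0. Let $\hat R$ minimize the logistic loss
\[
\hat\cL(R)=\frac1{2m}\sum_{i=1}^{2m}\log\bigl(1+e^{-s_iR(Z_i)}\bigr)
\]
over a network class $\cR$. Assign $z$ to class 1 when $\hat R(z)\ge0$, and let
$\hat e_0,\hat e_1$ be the error rates on the two test sets. With $z_\alpha$ the
$1-\alpha$ quantile of $N(0,1)$, the test is
\[
\phi=\mathbb{I}\{1-\hat e_0-\hat e_1>z_\alpha\hat s\},\qquad
\hat s^2=\frac{\hat e_0(1-\hat e_0)+\hat e_1(1-\hat e_1)}{m}.
\]
Any measurable choice of optimizers is allowed. Since the optima need not be
attained, we also allow $\hat F$ and $\hat R$ to miss the optimal values by
$n_1^{-2}$ and $n_2^{-2}$, respectively.

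\begin{Remark}\label{cutoff}
ZWLL print the rule $\hat R\ge1$, which we take to be a misprint for
$e^{\hat R}\ge1$. With an ideal generator, the population minimizer of the loss
is $\log(f_1/f_2)$. Thresholding it at one gives a constant classifier, with no
power, whenever $f_1/f_2<e$ everywhere. We make no claim about that rule.
\end{Remark}

\section{Theoretical properties}\label{sec:theory}

\subsection{A Kullback--Leibler rate for the generator}

\begin{definition}
The H\"older class $\cH^\beta([0,1]^k,M)$ consists of the functions whose
partial derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $M$,
those of top order being H\"older with exponent $\beta-\lceil\beta\rceil+1$ and
constant $M$. Fix $\beta\ge1$, $M$ and $0<c_1<1<c_2$. A joint density on
$[0,1]^{p+d}$ belongs to $\cH$ if its conditional density lies in
$\cH^\beta([0,1]^{p+d},M)$, its covariate density lies in
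$\cH^\beta([0,1]^d,M)$, and both take values in $[c_1,c_2]$.
\end{definition}

The network dimensions are expressed through
\[
W_k(N)=38\lceil\beta\rceil^2\,3^kk^{\lceil\beta\rceil}N\lceil\log_2(8N)\rceil,
\qquad
D_k(L)=21\lceil\beta\rceil^2L\lceil\log_2(8L)\rceil+2k .
\]
The assumptions are numbered as in ZWLL.

\begin{assumption}\label{a1}
The joint density of the first population belongs to $\cH$.
\end{assumption}

\begin{assumption}\label{a2}
The class $\cF$ consists of the maps $F$ whose $(p+2)G$ coordinates each belong
to $\cN(W_{p+d}(N),D_{p+d}(L))$ and which satisfy
\[
c_1\le g_F\le c_2+C_2,\qquad \min_j\sigma_j\ge C_1G^{-1/\{p(p+2)\}}
\]
on the unit cube. Here $NL\asymp(n_1G)^{d/\{2(2\beta+d)\}}$ and
$G^{2+2/\{p(p+2)\}}\asymp(NL)^{4\beta/d}$.
\end{assumption}

ZWLL use particular constants $C_1,C_2>0$. We allow any.

\begin{Remark}\label{wiring}
ZWLL specify one network of width $(p+2)G\,W_{p+d}(N)$. This is the width of
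$(p+2)G$ scalar networks placed side by side, as in Assumption \ref{a2}. If all
connections between these subnetworks are allowed, the MDN can interpolate
$\DD_1$. Appendix \ref{app:dense} gives an exact likelihood maximizer for which
the type I error then tends to one.
\end{Remark}

Put $\cK(g)=\E\log\{f_1(Y|X)/g(Y|X)\}$, where $(Y,X)$ is a fresh draw from the
first population, and let
\[
\omega=\frac{2\beta}{c_p(\beta+d)},\qquad c_p=2p^2+4p+4 .
\]

\begin{theorem}[KL bound for the MDN]\label{thm:kl}
Under Assumptions \ref{a1} and \ref{a2}, $\E\cK(\hat f)\lesssim n_1^{-\omega}$.
\end{theorem}

The \emph{oracle experiment} is the procedure of Section \ref{sec:test} with
$f_1$ in place of $\hat f$. Its two classes are independent i.i.d.\ samples from
the laws $P_1$ and $P_0$ with densities $f_1f_{2,X}$ and $f_2f_{2,X}$. Denote
its test by $\phi^{\rm or}$.

\begin{corollary}[Reduction to the oracle]\label{cor:oracle}
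If in addition $f_{2,X}\le c_2$, then
$|\E\phi-\E\phi^{\rm or}|\lesssim(n_2n_1^{-\omega})^{1/2}$.
\end{corollary}

\subsection{Consistency of the test}

\begin{assumption}\label{a3}
As $n_2\to\infty$, $n_2n_1^{-\omega}\to0$.
\end{assumption}

\begin{assumption}\label{a4}
$\cR=\cN(W_{p+d}(N'),D_{p+d}(L'))$ with $N'L'\asymp n_2^{d/\{2(2\beta+d)\}}$.
\end{assumption}

\begin{assumption}\label{a5}
Both joint densities belong to $\cH$. Under $H_1$,
$\|f_1-f_2\|_2\ge\varepsilon$ for a fixed $\varepsilon>0$.
\end{assumption}

Assumption \ref{a3} is slightly weaker than the condition of ZWLL, who require
it with an exponent strictly below $\omega$.

\begin{theorem}[Consistency of GCA-CDET]\label{thm:main}
Let $\alpha\in(0,1)$ and let Assumptions \ref{a2}--\ref{a5} hold. As
$n_2\to\infty$,
\begin{itemize}
\item[(1)] under $H_0$, $\E\phi\to\alpha$;
\item[(2)] under $H_1$, $\E\phi\to1$.
\end{itemize}
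\end{theorem}

The proof allows the densities to vary with $n_2$, so both limits are uniform
over the classes in Assumption \ref{a5}.

\begin{Remark}
Part (1) must use some property of the classifier. Suppose that in the oracle
experiment under $H_0$ a classifier predicts class 1 with probability $1/(2m)$.
The numbers of such predictions in the two test sets tend to independent
Poisson$(1/2)$ variables. At $\alpha=0.2$ the test rejects whenever the class 0
count is zero and the class 1 count is not. This has limiting probability
$e^{-1/2}(1-e^{-1/2})>0.23$. Lemma \ref{nondeg} rules out such behavior for
$\hat R$.
\end{Remark}

\section{Discussion}\label{sec:disc}

Corollary \ref{cor:oracle} uses nothing about the two-sample test, and nothing
about the generator except its KL error. Any generator with
$n_2\E\cK(\hat f)\to0$ can therefore be combined with any two-sample test, and
the limiting rejection probabilities are those of the oracle version. Like the
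condition of ZWLL, Assumption \ref{a3} requires $n_1$ to be much larger than
$n_2$. The argument does not cover samples of comparable size.

\appendix
\section{Proofs}

\subsection{Two facts about networks and a uniform law}

\noindent\textbf{Approximation} \citep[Corollary 3.1]{jiao}. Every function in
$\cH^\beta([0,1]^k,M)$ is within $O((NL)^{-2\beta/k})$, uniformly on $[0,1]^k$,
of a member of $\cN(W_k(N),D_k(L))$.

\medskip
\noindent\textbf{Counting} \citep[main upper bound]{bhlm}. A ReLU architecture
with $S$ parameters and $D$ hidden layers, possibly with skip connections,
produces at most $\{4er(D+1)\}^{S(D+1)}$ sign patterns on $r\ge S(D+1)$ inputs.

\medskip
Let $\Pi(r)$ be the largest number of patterns
$(\mathbb{I}\{F(z_i)>t_i\})_{i\le r}$, $F\in\cN(W,D)$, over all choices of $r$
pairs $(z_i,t_i)$. Feed $t_i$ directly to the output unit. Since
$S\lesssim W^2D$ and $\Pi$ is nondecreasing, the counting bound gives
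\begin{equation}\label{growth}
\log\Pi(r)\lesssim W^2D^2\log(rWD).
\end{equation}

For a sample size $n$, let $\langle v\rangle$ be the least point of the grid
$n^{-3}\mathbb{Z}\cap[-n,n]$ that is at least $\min(v,n)$. Vectors are rounded
coordinatewise.

\begin{lemma}\label{ulln}
Let $\PP_n$ be the empirical law of $n\ge WD$ i.i.d.\ draws from $P$, and let
$\mathcal{G}\subset\cN(W,D)^J$. Suppose that, for all $F\in\mathcal{G}$ and all
$z$ in the support of $P$,
\[
|\Psi(z,F(z))|\le b,\qquad
|\Psi(z,F(z))-\Psi(z,\langle F(z)\rangle)|\le b/n .
\]
Then
$\E\sup_{F\in\mathcal{G}}|(\PP_n-P)\Psi(\cdot,F(\cdot))|
\lesssim bWD\sqrt{J\log n/n}$.
\end{lemma}

\begin{proof}
By symmetrization, the left side is at most twice the expected supremum of the
absolute Rademacher average. Rounding $F$ changes that average by at most $b/n$.
A rounded value is determined by comparisons with the grid points, so
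$\langle F\rangle$ has at most $k=\Pi(3n^5)^J$ restrictions to the sample. For
$k$ vectors with entries bounded by $2b$, the largest absolute Rademacher
average has mean at most $2b\sqrt{2\log(2k)/n}$. Now apply (\ref{growth}).
\end{proof}

\subsection{Proofs of Theorem \ref{thm:kl} and Corollary \ref{cor:oracle}}

Write $n=n_1$, $q=p(p+2)$ and $h=G^{-1/q}$. The two relations in Assumption
\ref{a2} give
\begin{equation}\label{scales}
(NL)^{-2\beta/d}\asymp\frac hG,\qquad
\frac{G(NL)^2}{n}\asymp h^2,\qquad
h\asymp n^{-\beta/\{(q+2)\beta+(q+1)d\}} .
\end{equation}
As $\omega=\beta/\{(q+2)(\beta+d)\}$, we have $h\log^{5/2}n=o(n^{-\omega})$.

We approximate $f_1$ by the usual discretized Gaussian convolution; see
\citet{zhou} for MDNs. A small dilation deals with the boundary of the cube, and
telescoping makes the weights sum to one.

\begin{lemma}\label{approx}
Some $F\in\cF$ satisfies $|g_F-f_1|\lesssim h\log n$ on $[0,1]^{p+d}$.
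\end{lemma}

\begin{proof}
Put $t=h\log n$, $\sigma=C_1h$ and $Tu=(1+2t)u-(t,\dots,t)$. Let
$\tilde f=(1-\kappa t)f_1+\kappa t$ on the cube and $\tilde f=0$ elsewhere, with
the constant $\kappa$ chosen below. Once $\kappa t\le1$, $\tilde f$ is a
conditional density in $\cH^\beta([0,1]^{p+d},M)$, because $M\ge\sup f_1\ge1$.
The $O(\cdot)$ constants below therefore do not depend on $\kappa$.

For $y\in[0,1]^p$ and $\xi\sim N(0,I_p)$,
\[
\int\tilde f(u|x)\varphi_\sigma(y-Tu)\,du
=(1+2t)^{-p}\,\E\tilde f\bigl(T^{-1}(y+\sigma\xi)\,|\,x\bigr)
=\tilde f(y|x)+O(t).
\]
Indeed, $\sigma\|\xi\|_\infty\le t$ except with probability
$2p\exp\{-\log^2n/(2C_1^2)\}=O(t)$. On that event $T^{-1}(y+\sigma\xi)$ lies in
the cube within $O(t)$ of $y$, and $\tilde f$ is Lipschitz on the cube.

Divide $[0,1]^p$ into $G'=\lfloor G^{1/p}\rfloor^p$ equal cubes $B_j$, with
centers $u_j$ and side $O(h^{p+2})$. Put
$v_j(x)=\int_{B_j}\tilde f(u|x)\,du\ge c_1/G$. Since $\varphi_\sigma$ has
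Lipschitz constant $O(h^{-p-1})$,
\[
\sum_{j\le G'}v_j(x)\varphi_\sigma(y-Tu_j)=\tilde f(y|x)+O(t).
\]

Each partial sum $v_1+\dots+v_j$ lies in $\cH^\beta([0,1]^d,M)$. By
(\ref{scales}), it is within $O(h/G)$ of some $A_j\in\cN(W_d(N),D_d(L))$. We take
$A_0=0$ and $A_{G'}=1$. The weights $w_j=A_j-A_{j-1}$ sum to one and equal
$v_j\{1+O(h)\}$, so they are positive. They lie in the required network class
because $2W_d(N)\le W_{p+d}(N)$. Take $\mu_j=Tu_j$ and $\sigma_j=\sigma$, and
give the remaining components weight zero, mean zero and scale $\sigma$.

We now have $|g_F-\tilde f|\le Ct$ with $C$ independent of $\kappa$, while
\[
c_1+\kappa t(1-c_1)\le\tilde f\le c_2-\kappa t(c_2-1).
\]
The choice $\kappa=C/\min(1-c_1,c_2-1)$ gives $c_1\le g_F\le c_2$, so
$F\in\cF$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kl}]
We first check that rounding $F\in\cF$ changes $g_F$ by $O(1/n)$ on the cube.
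For $\sigma\ge C_1h$, the kernel $\varphi_\sigma(y-\mu)$ and its gradient in
$(\mu,\sigma)$ are $O(h^{-p-1})=O(n)$. If all coordinates of $(\mu,\sigma)$ lie
in $[-n,n]$, rounding changes the kernel by $O(n^{-2})$. Otherwise the kernel is
$O(1/n)$ both before and after rounding, since
$\varphi_\sigma(v)\lesssim\max(\sigma,\|v\|)^{-p}$. Rounding the $G=O(n)$ weights
then costs $O(G\cdot n^{-3}\cdot n)=O(1/n)$.

As $c_1\le g_F\le c_2+C_2$, Lemma \ref{ulln} applies to $\log g_F$ with $b=O(1)$,
$J=(p+2)G$ and $WD\lesssim NL\log^2n$. Let $g^\circ$ be the mixture from Lemma
\ref{approx} and $P$ the law of the first population. By the definition of
$\hat f$ and (\ref{scales}),
\begin{align*}
\E\cK(\hat f)
&\le\cK(g^\circ)+2\,\E\sup_{F\in\cF}|(\PP_n-P)\log g_F|+n^{-2}\\
&\lesssim h\log n+NL\sqrt{G/n}\,\log^{5/2}n
\lesssim h\log^{5/2}n\lesssim n^{-\omega}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
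Given $\DD_1$, the two experiments differ only in that class 1 consists of $2m$
i.i.d.\ draws from the law $\hat P_1$ with density $\hat ff_{2,X}$, instead of
from $P_1$. Conditional KL divergences are nonnegative and
$f_{2,X}\le(c_2/c_1)f_{1,X}$, so $\KL(P_1\|\hat P_1)\le(c_2/c_1)\cK(\hat f)$.
Pinsker's inequality, additivity of KL and Jensen's inequality give
\[
|\E\phi-\E\phi^{\rm or}|
\le\E\,\TV\bigl(P_1^{\otimes2m},\hat P_1^{\otimes2m}\bigr)
\le\bigl\{m(c_2/c_1)\,\E\cK(\hat f)\bigr\}^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

By Corollary \ref{cor:oracle} we may work in the oracle experiment. Let $W$ and
$D$ be the width and depth of $\cR$. With $\gamma=d/\{2(2\beta+d)\}<1/2$,
\begin{equation}\label{WD}
m^\gamma\lesssim WD\lesssim m^\gamma\log^2m .
\end{equation}

\noindent\emph{Power.} Let $\cL(R)=\E\hat\cL(R)$ for fixed $R$. The function
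$R^*=\log(f_1/f_2)$ is bounded and Lipschitz. By the approximation bound with
smoothness one, some $R_m\in\cR$ satisfies $\|R_m-R^*\|_\infty\to0$. Let
$\bar R$ be $\hat R$ clipped to $[-\log m,\log m]$. Clipping preserves signs and
increases the loss at any point by at most $1/m$. Apply Lemma \ref{ulln} to the
clipped loss in each class, with $J=1$ and $b=\log(1+m)$. By (\ref{WD}),
\[
\E\cL(\bar R)\le\E\hat\cL(\hat R)+o(1)\le\cL(R_m)+o(1)=\cL(R^*)+o(1).
\]
Put $Q=(P_0+P_1)/2$, $\eta=f_1/(f_1+f_2)$ and $\bar\eta=1/(1+e^{-\bar R})$. The
difference $\cL(\bar R)-\cL(R^*)$ is the $Q$-average of the KL divergence between
Bernoulli$(\eta)$ and Bernoulli$(\bar\eta)$. It is thus at least
$2Q(\bar\eta-\eta)^2$, and so $Q|\bar\eta-\eta|=o_P(1)$.

Let $A=\{\hat R\ge0\}=\{\bar\eta\ge1/2\}$. Since $d(P_1-P_0)=(4\eta-2)\,dQ$,
\[
P_1(A)-P_0(A)=Q(4\bar\eta-2)_++o_P(1)=Q(4\eta-2)_++o_P(1),
\]
and $Q(4\eta-2)_+=\TV(P_1,P_0)\ge c_1\varepsilon^2/(2c_2)$. The test points are
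independent of $A$, so $1-\hat e_0-\hat e_1=P_1(A)-P_0(A)+o_P(1)$. As
$\hat s^2\le1/(2m)$, part (2) follows.

\medskip
\noindent\emph{Size.} Now $P_0=P_1=P$. Condition on the training data and put
$\pi=P(\hat R\ge0)$. Then $m\hat e_0$ and $m(1-\hat e_1)$ are independent
Binomial$(m,\pi)$ variables. Along any sequence with $m\pi(1-\pi)\to\infty$,
Lindeberg's theorem and Chebyshev's inequality give
\[
\frac{1-\hat e_0-\hat e_1}{\sqrt{2\pi(1-\pi)/m}}\xrightarrow{d}N(0,1),
\qquad
\frac{\hat s^2}{2\pi(1-\pi)/m}\xrightarrow{P}1,
\]
so the conditional rejection probability tends to $\alpha$. Lemma \ref{nondeg}
below shows that $m\pi(1-\pi)\to\infty$ in probability. Part (1) follows by
bounded convergence.\qed

\subsection{The classifier does not degenerate}

The fitted network is positive at many training points, and a set of probability
$O(1/m)$ cut out by a network cannot contain that many. To make this precise we
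use two more published facts.
\begin{itemize}
\item For $W\ge243$ and $D\ge31$, every $1$-Lipschitz function on $[0,\rho]$ is
uniformly within $O(\rho/(W^2D^2\log W))$ of a member of $\cN(W,D)$
\citep[Theorem 1.1, rescaled]{syz}.
\item For $k\ge S$ polynomials of degree at most $\Delta$ in $S$ variables, the
set of those that are positive at a point takes at most $2(2ek\Delta/S)^S$ values
(\citealp{warren}; \citealp[Theorem 8.3]{ab}).
\end{itemize}
Put $K=W^2D^2\log W$, so that $m^{2\gamma}\lesssim K=o(m)$. We claim that
\begin{equation}\label{gap}
\log\Pi(m^2)=o(K\log m).
\end{equation}
When $W\ge\sqrt{\log m}$ this follows from (\ref{growth}). Otherwise
$D\to\infty$ by (\ref{WD}), and we argue as in \citet{gj}. For each input and
each on/off pattern of the hidden units, the pre-activations and the output are
polynomials of degree at most $D+1$ in the $O(W^2D)$ parameters. After subtracting
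the thresholds from the outputs, the signs of these $m^22^{WD}(WD+1)$ polynomials
determine the pattern, layer by layer. Hence
$\log\Pi(m^2)\lesssim W^2D(WD+\log m)$, which again gives (\ref{gap}).

\begin{lemma}\label{nondeg}
In the oracle experiment under $H_0$, both $mP(\hat R>0)$ and $mP(\hat R<0)$
tend to infinity in probability.
\end{lemma}

\begin{proof}
Consider the gain over the zero function,
\[
\Gamma(R)=2m\{\log2-\hat\cL(R)\}=\sum_i\log\{1+s_i\tanh(R(Z_i)/2)\}.
\]

\emph{Step 1: $\sup_{\cR}\Gamma\gtrsim K$ with high probability.}
Project the training points onto the first covariate $u$, whose density lies in
$[c_1,c_2]$. Put $\rho=\kappa K/m$ and $\delta=1/(8c_2m)$, with $\kappa$ a small
constant. Let $E$ consist of $\rho$ and the class 0 points in $[0,\rho]$. With
high probability $|E|\le2c_2m\rho$. In that case the part of $[0,\rho]$ at
distance more than $\delta$ from $E$ has length at least $\rho/2$. By
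independence of the classes, it contains at least $c_1\kappa K/4$ class 1 points
with high probability.

Choose $\psi\in\cN(W,D-2)$ within $O(\rho/K)=O(\kappa/m)$ of
$\mathrm{dist}(\cdot,E)$ on $[0,\rho]$. For small $\kappa$ this error is at most
$\delta/2$. Then $R=\{\psi(\min(u,\rho))-\delta/2\}_+$ lies in $\cR$. It is
nonnegative, zero at all class 0 points, and positive at the class 1 points just
counted. Thus
$\lim_{\lambda\to\infty}\Gamma(\lambda R)\ge(c_1\kappa K/4)\log2$.

\emph{Step 2: both signs occur often in the training data.}
Put $\tau_i=\tanh(\hat R(Z_i)/2)$. The class $\cR$ is closed under adding
constants. The function $c\mapsto\Gamma(\hat R+c)$ has derivative
$-\frac12\sum_i\tau_i$ at zero and second derivative at least $-m/2$. Some shift
therefore gains at least $(\sum_i\tau_i)^2/(4m)$. No shift gains more than
$2m/n_2^2=1/(8m)$, so $|\sum_i\tau_i|\le1$. For either sign,
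\[
\Gamma(\hat R)\le\sum_i|\tau_i|\le2\,\#\{i:\pm\hat R(Z_i)>0\}+1 .
\]
Let $A$ be $\{\hat R>0\}$ or $\{-\hat R>0\}$. By Step 1 there is a deterministic
integer $k\asymp K$ such that $A$ contains at least $k$ training points with high
probability.

\emph{Step 3: such a set is not small.}
We use the large ghost sample of \citet{devroye} and \citet{kpw}. Fix $a>0$, put
$r=\lceil\sqrt k\rceil$, and extend the training points to an i.i.d.\ sample of
size $2mr\le m^2$ from $P$. If $mP(A)\le a$, then by Markov's inequality $A$
contains more than $k$ new points with conditional probability at most
$2ar/k\to0$. So, up to an event of probability $o(1)$, $mP(A)\le a$ implies the
following event: some set $\{R>0\}$, $R\in\cR$, contains at least $k$ points of
the extended sample, and at least half of the points it contains are training
points.

Given the unordered extended sample, the training points form a uniformly random
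subset of size $2m$. Any $i$ specified points all belong to it with probability
at most $r^{-i}$. So at least half of a specified set of $j\ge k$ points belong
to it with probability at most $2^jr^{-j/2}\le(4/r)^{k/2}$. A union bound gives
\[
\PP\{mP(A)\le a\}\le\Pi(m^2)(4/r)^{k/2}+o(1).
\]
This tends to zero by (\ref{gap}), since $k\log(r/4)\asymp K\log m$.
\end{proof}

\section{Why the generator cannot be fully connected}\label{app:dense}

This example justifies Remark \ref{wiring} and is not used in the proofs above.
Take $p=d=1$, $L=1$, $M=c_2=2$ and $c_1=1/10$, and let both populations be
uniform on the unit square. Then $H_0$ holds. Suppose that $\cF$ is the fully
connected class of width $3GW_2(N)$ and depth $D_2(1)$, with the same constraints
on its outputs. By (\ref{scales}), $n_1\asymp G^{5/3}N^2$, so the width is of
larger order than $\sqrt{n_1}$.

Apply the construction of Lemma \ref{approx}, with $G-2$ cells, to the wrong
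density $f^\dagger(y)=y+1/2$. Using the constant weights $v_j$, we get a mixture
$g^\circ(y)$ with $c_1\le g^\circ\le c_2$ and
$|g^\circ-f^\dagger|\lesssim h\log n_1$ on $[0,1]$. Let
$b=(\varphi_1+\varphi_s)/2$, with the constant $s$ chosen so that
$b(0)=c_2+C_2$. On $[-1,1]$ we have $b\ge\varphi_1(1)/2>c_1$.

Choose continuous piecewise linear functions $a,\mu:[0,1]\to[0,1]$ with $O(n_1)$
pieces, such that $a(X_{1,i})=1$, $\mu(X_{1,i})=Y_{1,i}$, and $a=0$ outside a set
of length $1/n_1$. Such functions are computed exactly by two hidden layers of
width $O(\sqrt{n_1})$ \citep[Theorem 3.1]{ddfhp}. The parameters of the mixture
\[
g(y|x)=\{1-a(x)\}g^\circ(y)+a(x)\,b(y-\mu(x))
\]
are affine in $(a,\mu)$, so they define a member of $\cF$. This mixture attains
the upper bound $c_2+C_2$ at every observation. It is therefore an exact
maximizer of the likelihood.

By coupling and Pinsker's inequality, its synthetic sample is within total
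variation $O(n_2/n_1+\sqrt{n_2h\log n_1})=o(1)$ of an oracle sample from
$f^\dagger$. By the power argument of Appendix \ref{app:main}, the test rejects
the true null hypothesis with probability tending to one.

\end{document}
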